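# Logarithmic-Regret Channel Access under Intermittent Oblivious Attacks: An Online Betting Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station (CBS) assigns $M$ of $K$ licensed channels to secondary users in each slot, while an attacker makes idle channels look busy. We ask what the CBS gains from the fact that the attacker pauses. Our attacker sees neither the actions nor the channel states. It attacks at most $m<\tau$ slots in each frame of $\tau$ slots, with arbitrary timing and strength. This is a linear amount of corruption, for which corruption-based regret bounds are of order $\sqrt T$. We show that the regret is logarithmic if the differences between idle probabilities are constant in time and at least $\delta>0$. For fixed $m$, the coefficient of $\log T$ is $O(\delta^{-m-1}\tau^{-m/2}+\delta^{-1}\log\tau)$. The algorithm needs none of $\delta,\tau,m,T$, and it retains $O(\sqrt{MKT})$ regret against every oblivious adversary. No horizon-free algorithm improves the coefficient by more than a factor depending on $m$ when $\tau\delta\le1/400$ and the $M$th and $(M+1)$th channels form the closest pair and have moderate idle probabilities. We also show that $\sqrt T$ regret can be forced if the attacker never pauses, if it sees past channel states, or if two channels are tied.**

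***Index Terms*—Cognitive radio, multi-armed bandit, adversarial corruption, primary user emulation, regret lower bound.**

## I. Introduction

Secondary users (SUs) of a cognitive radio network may transmit only on channels that they sense to be idle. A cognitive base station (CBS) must therefore learn which channels are idle most often. A primary user emulation attacker obstructs this by forging licensed signals.

Ye and Wang [1] treat the task as a combinatorial multi-armed bandit (MAB). In their third regime, the idle probabilities drift while their gaps stay fixed, and an oblivious attacker strikes $\xi$ channels once every $\tau$ slots. Their simulations vary the attack interval $\tau$ and the attack strength $\xi$. Their guarantee for this regime is the adversarial $\sqrt T$ bound, in which neither parameter appears. This raises a question: *what is the attack interval worth to the CBS?*

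It might seem to be worth very little. If the channels are close, one attack per frame is enough to tie them on average, and ties are the usual source of $\sqrt T$ regret. The CBS also cannot tell which slots were attacked.

However, a tie produced in this way can be exploited. Take one SU, two channels with gap $\Delta$, and a frame of two slots of which at most one is attacked. Let $\alpha_t$ be the mean reward of channel 1 minus that of channel 2 in slot $t$. Whatever the attacker does,
$$(\alpha_1-\Delta)(\alpha_2-\Delta)=0.$$
Suppose the CBS tilts a fair choice toward channel 1 in proportion to $\Delta$ in the first slot. In the second slot it tilts in proportion to $\Delta-X_1$, where $X_1$ is an unbiased estimate of $\alpha_1$. Its expected gain over the fair choice is proportional to
$$\Delta\alpha_1+(\Delta-\alpha_1)\alpha_2=\Delta^2 .$$
Thus the CBS earns a fixed profit whenever it hesitates between two channels. We show that this profit pays for all but a logarithmic part of the cost of learning. Our contributions are as follows.

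- We give one algorithm, with no tuning inputs, that has $O(\sqrt{MKT})$ regret against oblivious adversaries. It has logarithmic regret without attacks, provided the best assignment is unique and the gaps are fixed (Theorems 1 and 2).
- The same algorithm has logarithmic regret against every attacker that is oblivious to actions and states and leaves at least one slot per frame alone. This requires distinct idle probabilities with fixed gaps (Theorem 3). The bound does not depend on the attack strength.
- We prove a matching lower bound for horizon-free algorithms (Theorem 4). For two channels with moderate idle probabilities, $\tau\Delta\le1/400$ and fixed $m$, the optimal coefficient of $\log T$ is of order $\Delta^{-m-1}\tau^{-m/2}$. Each attack allowed per frame therefore raises the exponent of the gap by one.
- We show that the pauses, the obliviousness to states and the distinctness cannot be dropped. We also show that the algorithm of [1] suffers $\Omega(\sqrt T)$ regret on an instance covered by Theorem 3 (Theorem 5).

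Section II reviews earlier results, and Section III gives the model. Sections IV and V present and analyze the algorithm. Section VI examines the assumptions, and Section VII concludes.

## II. Related Work

Tsallis-INF [2] attains the optimal regret orders in both stochastic and adversarial MABs. Zimmert, Luo and Wei [3] extend this to semi-bandits, matching the order of the multiple-play lower bound in [4]. Our learning component follows these works. It uses their self-bounding argument and, as in [3], a regularizer that treats probabilities near 0 and near 1 differently.

Corruption is usually measured by a total budget $\mathcal C$ [5]. Tsallis-INF pays $O(\sqrt{\mathcal C K\log T/\Delta})$ for it [2], with a refined logarithm in [6]. Ito [7] shows that $\sqrt{\mathcal C K/\Delta}$ is necessary, by corrupting a long run of consecutive rounds. Recent work attains the Lai–Robbins constant for Gaussian rewards with an additive $O(\mathcal C)$ term [8], or charges only the part of each round's corruption that exceeds half the margin [9]. Our attacker has a budget of order $mT/\tau$ and can erase a channel completely, so these bounds are at least of order $\sqrt T$.

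Polylogarithmic bounds under linear corruption are known when the attack is too weak to change the best arm, as in the moderately contaminated regime of [10]. The bounds in [11] assume random attacks whose probability is below a threshold. In our model the attacker chooses its timing, and it may tie or reorder the channels. Periodic EXP4 [12] competes with periodic policies at rate $\sqrt T$, whereas our attacks need not be periodic.

Several ingredients come from earlier work. Using a lopsided prior to protect one expert is in the spirit of [13]. Offsetting positive regret by negative regret, and forcing exploration through a late change of the best arm, both appear in [14]. Reading a multilinear polynomial as a betting strategy goes back to Cover [15]. A product in which one honest factor decides the outcome is the idea behind parity extraction from bit-fixing sources [16]. We know of no earlier use of such products to reduce regret under corruption.

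## III. System Model and Problem Formulation

### A. System Model

There are $M$ SUs and $K>M$ channels. In slot $t$, channel $k$ has state $s_k(t)\in\{0,1\}$, where 1 means idle. The state vectors are independent across slots. The attacker fixes sets $\Omega_t$ of attacked channels before play begins. A randomized attacker that is independent of the states and of the CBS reduces to this case by conditioning.

The reward and loss of channel $k$ are
$$r_{t,k}=s_k(t)\mathbb 1(k\notin\Omega_t),\qquad l_{t,k}=1-r_{t,k}.$$
The CBS selects a set $a_t$ of $M$ channels and observes only $r_{t,k}$ for $k\in a_t$.

### B. Environment Regime

*1) Adversarial Regime:* The state distributions and the sets $\Omega_t$ are arbitrary.

*2) Periodically Stochastic Regime:* There are no attacks, and $\mathbb E s_k(t)=\mu_k+\nu_t$ for an arbitrary deterministic load sequence $\nu_t$. The stochastic regime is the case $\nu_t=0$. We order the channels so that $\mu_1\ge\dots\ge\mu_K$ and put
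$$\Delta_k=\mu_M-\mu_k,\qquad \Delta=\Delta_{M+1},\qquad \delta=\min_k(\mu_k-\mu_{k+1}).$$

*3) Regime with Intermittent Attacks:* The states are as in regime 2. Time is divided into frames $\{1,\dots,\tau\},\{\tau+1,\dots,2\tau\},\dots$. For $1\le m<\tau$, a *$(\tau,m)$-attacker* has $\Omega_t\ne\emptyset$ in at most $m$ slots of each frame. The attacker in [1] has $m=1$ and uses the same position in every frame.

### C. Problem Formulation

As in [1, Eq. (4)], the regret is measured against the best fixed assignment under the attacks:
$$R(T)=\max_{|a|=M}\mathbb E\sum_{t=1}^T\Big(\sum_{k\in a}r_{t,k}-\sum_{k\in a_t}r_{t,k}\Big).$$
We write $C$ for absolute constants and $C_m$ for constants depending only on $m$. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial in its arguments that does not depend on $T$. In Theorem 3, this polynomial may depend on $m$.

## IV. Proposed Algorithm

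### A. Betting on a Frame

We first extend the two-slot bet to general frames while keeping the stakes bounded. Define
$$g(x)=c_m|x|\min\{1,|x|\sqrt\tau\}^m,\qquad c_m=\tfrac1{200}\big(2(m+1)^2\big)^{-(m+1)}.$$

*Lemma 1:* Let $1\le m<\tau$ and $0<|x|\le1$. There is a real polynomial
$$W(X)=\sum_{t=1}^\tau\sigma_t(X_1,\dots,X_{t-1})X_t,$$
affine in each variable, with two properties:

1. $|\sigma_t|\le1$ on $[-2,2]^{t-1}$.
2. $W(\alpha)\ge\tau g(x)$ whenever at most $m$ coordinates of $\alpha$ differ from $x$.

*Proof:* Put $\omega_0=\min\{\tau^{-1/2},(\tau|x|)^{-1}\}$ and $h=\omega_0/(m+1)$. For a function $F$ of $\omega$, define the finite difference
$$\mathcal DF=\sum_{u=0}^{m+1}(-1)^{m+1-u}\binom{m+1}{u}F(uh)=\int_{[0,h]^{m+1}}F^{(m+1)}(v_1+\dots+v_{m+1})\,dv .$$
With $\mathrm i=\sqrt{-1}$, let $\Pi_\omega(X)=\prod_t\big(1+\mathrm i\omega(x-X_t)\big)$ and
$$W(X)=\frac{\mathrm{Re}\big[(\mathrm i\operatorname{sgn}x)^{-(m+1)}\,\mathcal D\big(\Pi_\omega(0)-\Pi_\omega(X)\big)\big]}{100\cdot2^{m+1}\omega_0}.$$
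Telescoping gives
$$\Pi_\omega(0)-\Pi_\omega(X)=\sum_t\mathrm i\omega X_t(1+\mathrm i\omega x)^{\tau-t}\prod_{s<t}\big(1+\mathrm i\omega(x-X_s)\big).$$
For $0\le\omega\le\omega_0$ and $|X_s|\le2$, the coefficient of $X_t$ has modulus at most $\omega_0(1+9/\tau)^{\tau/2}\le100\omega_0$. This proves the first property.

If at most $m$ coordinates of $\alpha$ differ from $x$, then $\Pi_\omega(\alpha)$ has degree at most $m$ in $\omega$. Hence $\mathcal D\Pi_\omega(\alpha)=0$. The $(m+1)$th derivative of $\Pi_\omega(0)$ is
$$\tau(\tau-1)\cdots(\tau-m)\,(\mathrm ix)^{m+1}(1+\mathrm i\omega x)^{\tau-m-1}.$$
The last factor has modulus at least 1 and argument at most $\tau\omega_0|x|\le1$ in absolute value. Its real part is therefore at least $1/2$. Since $\tau(\tau-1)\cdots(\tau-m)\ge(\tau/(m+1))^{m+1}$, we obtain
$$W(\alpha)\ge c_m\tau|x|(\tau\omega_0|x|)^m=\tau g(x).\qquad\blacksquare$$

### B. Learning in Blocks

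Time is divided into blocks: $n^6$ blocks of length $n$, for $n=1,2,\dots$ in turn. Block $b$ has length $n_b$ and ends at slot $t_b$. Let $B$ be the block containing $T$. Direct summation gives
$$\max\{n_b^2/2,\;2^{-11}n_b^8\}\le t_b\le n_b^8,\qquad t_B\le2T,\tag{1}$$
$$\sum_{c\le b}\frac{n_c}{\sqrt{t_c}}\le2\sqrt{t_b},\qquad\sum_{c\le b}\frac{n_c}{t_c}\le1+\log t_b.\tag{2}$$

Let $\mathcal P=\{q\in[0,1]^K:\sum_kq_k=M\}$. Every point of $\mathcal P$ is the vector of selection probabilities of some random assignment [3]. Put $f(x)=x^{1/2}(1-x)^{3/4}$ and $\phi(q)=\sum_kf(q_k)$. Given estimated cumulative losses $\hat L$, the CBS computes
$$q=\arg\max_{q\in\mathcal P}\{\beta_b\phi(q)-\langle q,\hat L\rangle\},\qquad\beta_b=40\sqrt{t_b}.\tag{3}$$
The maximizer lies in $(0,1)^K$, since $f'$ is unbounded at both endpoints.

Let $z$ be the set of the $M$ largest coordinates of $q$, with indicator vector $1_z$. Define
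$$y_k=|q_k-\mathbb 1(k\in z)|,\qquad d=\sum_{k\in z}y_k=\sum_{k\notin z}y_k.$$
Thus $d$ measures how much the CBS hesitates. A block of length $n$ is *settled* if $d\le n^{-2}$ at its start.

### C. Duels

In a *duel*, the CBS draws $i\in z$ with probability $y_i/d$ and, independently, $j\notin z$ with probability $y_j/d$. For the whole block it keeps $M-1$ SUs on $z\setminus\{i\}$. In slot $t$ it chooses a stake $\sigma_t\in[-1,1]$. The last SU then uses $i$ with probability $p_t=\frac12+\frac{\sigma_t}4$, and uses $j$ otherwise. The CBS records
$$X_t=\frac{r_{t,i}-1/2}{p_t}\ \text{ if $i$ was used},\qquad X_t=-\frac{r_{t,j}-1/2}{1-p_t}\ \text{ if $j$ was used}.$$
Then $|X_t|\le2$, and the conditional mean of $X_t$ given the past is $\alpha_t=\mathbb E[r_{t,i}-r_{t,j}]$.

The stake is a weighted average of the stakes $\sigma^e_t$ proposed by the following *rules*.

- The null rule, numbered 0, always stakes 0.
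- A mask rule $(\tau,o,\pm)$ stakes 0 in position $o$ of each frame and $\pm1$ elsewhere.
- A product rule $(\tau,m,p/J)$ uses Lemma 1 with $x=p/J$, for integers $0<|p|\le J$.

A rule stakes only on frames of its own length $\tau$ that lie inside the current block. We number the non-null rules $e=1,2,\dots$ in order of their largest parameter in absolute value. A rule with parameters at most $J$ then has number at most $4J^4$. Rule $e$ stakes 0 in blocks shorter than $e$, so only finitely many rules need to be evaluated.

The prior is $\pi_0=1-K^{-2}$ and $\pi_e=K^{-2}/(e(e+1))$ for $e\ge1$. In the $N$th duel slot overall, rule $e$ has weight proportional to $\pi_e\exp(G_e/\sqrt N)$. Here $G_e$ is the sum of $\sigma_s^eX_s$ over earlier duel slots of the current ordered pair $(i,j)$.

**Algorithm 1: Betting-Based Channel Selection.** Start with $\hat L=0$. In each block, of length $n$:

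1. Compute $q,z,y,d$ from (3). *Freeze* the block with probability 1 if it is settled, and with probability $1/n$ otherwise.
2. If the block is not frozen, then in each slot recompute $q$, sample $a_t$ with marginals $q$, and add $\mathbb 1(k\in a_t)l_{t,k}/q_k$ to $\hat L_k$.
3. If the block is frozen, keep $q$ fixed and toss a fair coin.
   - On heads, sample $n$ independent assignments with marginals $q$. At the end of the block, add $\frac2{q_k}\sum_t\mathbb 1(k\in a_t)l_{t,k}$ to $\hat L_k$.
   - On tails, leave $\hat L$ unchanged. Hold a duel with probability $\epsilon=\min\{2d,1/K\}$. Otherwise, sample assignments with marginals $q'=1_z+\frac{1-\epsilon/(2d)}{1-\epsilon}(q-1_z)$.

The vector $q'$ belongs to $\mathcal P$. Indeed, $y_k\le M/(M+1)$ for $k\notin z$, and $y_k\le(K-M)/(K-M+1)$ for $k\in z$. Hence every $y_k\le1-1/K$, while the scaling factor lies in $[0,K/(K-1)]$.

## V. Regret Analysis

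A duel with zero stakes has mean assignment $1_z+(q-1_z)/(2d)$. With zero stakes, the tails branch would therefore have marginals exactly $q$. A stake $\sigma_t$ adds $\sigma_t\alpha_t/4$ to the expected reward. Writing $q_t$ for the solution of (3) in force at slot $t$, we obtain
$$R(T)=R_0(T)-\frac14\mathbb E\sum_{\text{duel slots }t\le T}\sigma_tX_t,\qquad R_0(T)=\max_a\mathbb E\sum_{t\le T}\langle q_t-1_a,l_t\rangle.\tag{4}$$
We bound the two terms separately. Let $\varphi_b=\phi(q)$ if block $b$ is settled, and let $\varphi_b=\sqrt{MK}$ otherwise. Note that $\phi\le\sqrt{MK}$ on $\mathcal P$.

*Lemma 2:* In every regime, $R_0(T)\le41\sum_{b\le B}\mathbb E[\varphi_b]\,n_b/\sqrt{t_b}$.

*Proof:* Set all losses after slot $T$ to zero and run the algorithm through block $B$. Let $w_k=q_k^{3/2}(1-q_k)^{5/4}$ and $D_f(x,q_k)=f(q_k)+f'(q_k)(x-q_k)-f(x)$. We first show that, for $0\le u\le1/(13q_k)$,
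$$\max_{x\in[0,1]}\{u(q_k-x)-D_f(x,q_k)\}\le6.5\,w_ku^2.\tag{5}$$
Differentiation gives $-f''(x)\ge\frac3{16}x^{-3/2}(1-x)^{-5/4}$. Thus $-f''\ge1/(13w_k)$ on the interval $I=[\max\{0,2q_k-1\},q_k]$.

The objective in (5) is concave, and its derivative at $q_k$ is nonpositive. If $q_k>1/2$, its derivative at $2q_k-1$ is at least $-u+(1-q_k)/(13w_k)\ge0$. The maximum therefore lies in $I$. On $I$ the objective is at most $u(q_k-x)-(q_k-x)^2/(26w_k)$, which proves (5).

Let $\Phi(\beta,\hat L)$ be the maximum in (3). An *update* is either one slot of an unfrozen block or a whole frozen block. Its increment $\hat l$ is an unbiased estimate of the total loss over its slots, where in a frozen block we also average over the coin. By (1), $\hat l_k/\beta_b\le2n_b/(\beta_bq_k)\le1/(13q_k)$. First-order optimality of $q$ and (5) give
$$\Phi(\beta_b,\hat L+\hat l)\le\Phi(\beta_b,\hat L)-\langle q,\hat l\rangle+\frac{6.5}{\beta_b}\sum_kw_k\hat l_k^2 .$$
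At the start of block $b$, raising $\beta_{b-1}$ to $\beta_b$ increases $\Phi$ by at most
$$(\beta_b-\beta_{b-1})\phi(q)\le40n_b\varphi_b/\sqrt{t_b}.$$
Moreover, $\Phi(0,0)=0$ and $\Phi(\beta,\hat L)\ge-\langle1_a,\hat L\rangle$. After telescoping, it remains to show that $\sum_kw_k\hat l_k^2$, summed over the updates of a block of length $n$, has conditional mean at most $5n\varphi_b$.

We have $w_k/q_k\le f(q_k)$ and $w_k\le f(q_k)\min\{1,\sqrt d\}$. An unfrozen slot therefore contributes at most $\sqrt{MK}$. In a frozen block, $\mathbb E\hat l_k^2\le2(n/q_k+n^2)$. A settled block thus contributes at most $4n\phi(q)$. An unsettled block contributes at most $n\sqrt{MK}+\frac1n\cdot4n^2\sqrt{MK}$. ∎

*Lemma 3:* Let $N$ be the number of duel slots up to $T$. Assign a rule $e(i,j)$ to each ordered pair, and put $H=\sum_{i\ne j}\log(1/\pi_{e(i,j)})$. Then, with sums taken over duel slots,
$$\sum_t\sigma_tX_t\ge\sum_t\sigma_t^{e(i_t,j_t)}X_t-(H+4)\sqrt N .$$
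In particular, $\sum_t\sigma_tX_t\ge-5\sqrt N$.

*Proof:* For each pair, consider the potential $\theta^{-1}\log\sum_e\pi_e\exp(\theta G_e)$, where $\theta$ is the rate in use. It starts at zero and does not increase when $\theta$ decreases. By Hoeffding's lemma, one slot raises it by at most $\sigma_tX_t+2\theta$. Its final value is at least $G_e-\sqrt N\log(1/\pi_e)$ for every $e$.

Sum over pairs and use $\sum_{s\le N}2/\sqrt s\le4\sqrt N$. If every pair is assigned the null rule, then $H\le K(K-1)/(K^2-1)\le1$. ∎

### A. Adversarial Regime

*Theorem 1:* In the adversarial regime, Algorithm 1 satisfies $R(T)\le120\sqrt{MKT}$.

*Proof:* Equations (1), (2) and (4), together with Lemmas 2 and 3, give $R(T)\le82\sqrt{2MKT}+\frac54\sqrt T$. ∎

### B. Periodically Stochastic Regime

*Theorem 2:* In the periodically stochastic regime with $\Delta>0$, Algorithm 1 satisfies
$$R(T)\le C\sum_{k>M}\frac{\log T}{\Delta_k}+\mathrm{poly}(K,1/\Delta).$$

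*Proof:* Here $R_0(T)=\sum_t\mathbb E\rho(q_t)$, where
$$\rho(q)=\sum_{k\le M}\mu_k-\langle q,\mu\rangle\ge\sum_{k>M}\Delta_kq_k\ge\Delta\sum_{k\le M}(1-q_k)\ge\Delta d.$$
A frozen block is a duel with probability at most $d$, so $\mathbb EN\le R_0/\Delta$. Lemma 3 then gives $R\le2R_0+1/\Delta$.

Write $R_0=2R_0-R_0$ and apply Lemma 2 to the first term. Consider the conditional contribution of a block $b<B$ of length $n$.

If the block is settled, it contributes $n[82\phi(q)/\sqrt{t_b}-\rho(q)]$. We use
$$\phi(q)\le\sum_{k>M}\sqrt{q_k}+\sum_{k\le M}(1-q_k)^{3/4},\qquad \rho(q)\ge\frac12\sum_{k>M}\Delta_kq_k+\frac\Delta2\sum_{k\le M}(1-q_k).$$
Maximizing over each coordinate bounds the contribution by
$$Cn\Big(\sum_{k>M}\frac1{\Delta_kt_b}+\frac M{\Delta^3t_b^2}\Big).$$

If the block is unsettled, it is frozen with probability $1/n$. By (1), it contributes at most $CKn^{-3}-\Delta n^{-2}$, which is nonpositive once $n\ge CK/\Delta$.

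The shorter blocks and block $B$ contribute $\mathrm{poly}(K,1/\Delta)$ in total. Summing with (2) and $\sum_bn_b/t_b^2\le2$ completes the proof. ∎

### C. Regime with Intermittent Attacks

*Theorem 3:* Suppose $\delta>0$. Against every $(\tau,m)$-attacker, of any strength, Algorithm 1 satisfies
$$R(T)\le C_m\Big(\frac1{\delta^{m+1}\tau^{m/2}}+\frac{\log(e\tau)}{\delta}\Big)\log T+\mathrm{poly}(K,\tau,1/\delta).\tag{6}$$
The coefficient of $\log T$ improves to $C\log(K)/\delta$ in either of two cases:

- $\tau\delta\ge6m$;
- $m=1$ and the attacked position is the same in every frame.

When $\tau\delta\le1$, the first term in (6) dominates the second up to a constant factor. The coefficient in (6) contains neither $K$ nor $M$, although necessarily $K\le1+1/\delta$.

*Proof:* *Step 1: Every pair has a profitable rule.* Fix a pair $(i,j)$. In unattacked slots, $\alpha_t=\mu_i-\mu_j$. Put $J=\lceil2\tau/g(\delta)\rceil$, and round $\mu_i-\mu_j$ away from zero to a multiple $x$ of $1/J$.

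The polynomial $W$ is affine in each variable, and the conditional means $\alpha_t$ are deterministic. By successive conditioning, the product rule $(\tau,m,x)$ has expected payoff $W(\alpha)$ on a frame.

On $[-1,1]^\tau$ we have $|W|\le\tau$, so the slope of $W$ in each variable is at most $\tau$. Replacing the unattacked coordinates of $\alpha$ by $x$ changes $W$ by at most $\tau^2/J\le\tau g(\delta)/2$. By Lemma 1, the expected payoff per frame is at least $\tau g_{ij}$, where
$$g_{ij}=g(\mu_i-\mu_j)/2.$$

In the two special cases we instead use a mask rule with the sign of $\mu_i-\mu_j$. If the attacked position is fixed, masking it earns $(\tau-1)|\mu_i-\mu_j|$ per frame. If $\tau\delta\ge6m$, any mask earns at least $(\tau-1-m)|\mu_i-\mu_j|-m$. Both amounts are at least $\tau g_{ij}$ with $g_{ij}=|\mu_i-\mu_j|/2$.

In all cases, let $e_0$ be the largest rule number used, and put
$$g_0=\min_{i\ne j}g_{ij},\qquad\Gamma=\max_i\sum_{j\ne i}\frac1{g_{ij}}.$$
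Both $e_0$ and $1/g_0$ are polynomially bounded. We will show that the coefficient of $\log T$ is at most $C\Gamma$.

*Step 2: The algorithm collects the profit.* Call a block *late* if its length is at least $n_0=\max\{e_0,4\tau,CK/g_0\}$, for a sufficiently large $C$. Let $V$ be the expected sum of $g_{i_tj_t}$ over duel slots $t\le T$ in late blocks.

In a duel of $n$ slots, complete frames cover at least $n-2\tau$ slots. The frame cut by the horizon loses at most $\tau$ in expectation. The chosen rules therefore have total expected payoff at least $V/2-3\tau$.

Also, $\mathbb EN\le n_0^8+V/g_0$ and $H\le K^2\log(2K^2e_0^2)$. Lemma 3 and Jensen's inequality give
$$\frac14\mathbb E\sum_t\sigma_tX_t\ge\frac V8-\tau-\frac{H+4}4\sqrt{n_0^8+V/g_0}\ge\frac V{16}-\mathrm{poly}(K,\tau,1/\delta).$$
Combining this with (4) and Lemma 2 yields
$$R(T)\le\sum_{b\le B}\mathbb E\Big[\frac{41n_b\varphi_b}{\sqrt{t_b}}-\frac{V_b}{16}\Big]+\mathrm{poly}(K,\tau,1/\delta),\tag{7}$$
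where $V_b$ is the contribution of block $b$ to $V$, conditional on the history before that block.

*Step 3: The profit pays for learning.* By (1) and (2), the early blocks and block $B$ contribute $O(Kn_0^4)$ to (7). Consider a late block $b<B$ of length $n$, so that $n^2\ge2K$.

If the block is unsettled, it is a duel with probability $\frac1{2n}\min\{2d,1/K\}\ge n^{-3}$. Thus $V_b\ge g_0n^{-2}$. Its cost is at most $CKn^{-3}$ by (1), so its term in (7) is nonpositive.

If the block is settled, then $\epsilon=2d$, and the pair $(i,j)$ duels with probability $y_iy_j/d$. Define
$$\bar g_j=\sum_{i\in z}\frac{y_i}dg_{ij}\quad(j\notin z),\qquad\bar g_i=\sum_{j\notin z}\frac{y_j}dg_{ij}\quad(i\in z).$$
Then $V_b=\frac n2\sum_ky_k\bar g_k$. Convexity of $1/x$ gives
$$\sum_{j\notin z}\frac1{\bar g_j}\le\sum_{i\in z}\frac{y_i}d\sum_{j\notin z}\frac1{g_{ij}}\le\Gamma ,$$
and the same bound holds for the sum over $i\in z$. Since $\phi(q)\le\sum_k\sqrt{y_k}$, the term in (7) is at most
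$$n\sum_k\Big(41\sqrt{\frac{y_k}{t_b}}-\frac{y_k\bar g_k}{32}\Big)\le\frac{8\cdot41^2\,n}{t_b}\sum_k\frac1{\bar g_k}\le\frac{C\Gamma n}{t_b}.$$
By (2), these terms sum to at most $C\Gamma(1+\log(2T))$.

*Step 4: Bounding $\Gamma$.* The $u$th channel above or below $i$ differs from $i$ by at least $u\delta$, and $u\le1/\delta$. For product rules, splitting the sum at $u=1/(\delta\sqrt\tau)$ gives
$$\Gamma\le\sum_{1\le u\le1/\delta}\frac4{g(u\delta)}\le\frac4{c_m}\Big(\frac2{\delta^{m+1}\tau^{m/2}}+\frac{1+\log\sqrt\tau}\delta\Big).$$
For mask rules, $\Gamma\le4(1+\log K)/\delta$. ∎

### D. Lower Bound

*Theorem 4:* Let $\nu_t=0$, let the channels be independent, and suppose $\mu_M\in[1/4,3/4]$ and $0<\tau\Delta\le1/400$. Consider any algorithm that is not told the horizon; it may know $\mu$, $\tau$ and $m$. Let $R^*(T)$ be its worst regret over $(\tau,m)$-attackers that attack only channel $M$. Then
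$$\limsup_{T\to\infty}\frac{R^*(T)}{\log T}\ge\frac{10^{-(m+6)}}{\Delta^{m+1}\tau^{m/2}}.$$

If also $\Delta=\delta$, as for two channels or equally spaced channels, this matches (6) up to a factor depending only on $m$.

*Proof:* Put $G=4(10\Delta)^{m+1}\tau^{m/2}$. The assumptions give $G\le\Delta$. We construct attacks that shrink the gap to $G$ while offering the CBS a profit of at most $G/2$ per use of channel $M$. We may use randomized attackers, because their regret is at most $R^*(T)$.

*Step 1: The attack.* Independently in each frame, draw a set $Z$ of at most $m$ slots with
$$\Pr(Z=I)=\sum_{j=0}^{m-|I|}(-1)^j\binom{\tau-|I|}j\tau^{-|I|-j}.$$
The terms alternate in sign and do not increase in modulus, so these numbers are nonnegative. By inclusion–exclusion, they define a distribution with
$$\Pr(Z\supseteq I)=\tau^{-|I|}\mathbb 1(|I|\le m).$$

An attack of *depth* $u$ strikes channel $M$ in each slot of $Z$ independently with probability $\tau u/\mu_M$. We use the depths $u_0=\Delta+G$ and $u_1=\Delta-G$. The mean reward of channel $M$ is then $\mu_{M+1}-G$ and $\mu_{M+1}+G$, respectively.

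*Step 2: One frame.* Condition on the earlier history and on the random seed of the CBS. Let $P_h$ be the law of its observations in a frame of depth $u_h$. Let $Q$ be the law when channel $M$ has i.i.d. rewards with mean $\bar\mu=\mu_M-u_0$. Put $v=\bar\mu(1-\bar\mu)$, so that $4/25\le v\le1/4$.

For a set $I$ of $n$ slots in the frame, the depth-$u_h$ attack gives
$$\mathbb E\prod_{t\in I}(r_{t,M}-\bar\mu)=\kappa_{h,n}:=\sum_{j\le\min\{m,n\}}\binom nju_0^{n-j}(-u_h)^j .$$
Thus $\kappa_{h,n}=(u_0-u_h)^n$ for $n\le m$, and $|\kappa_{h,n}|\le(4\Delta)^n$ for all $n$.

Let $\zeta_t=\mathbb 1(M\in a_t)(r_{t,M}-\bar\mu)$, and let $S_n$ be the $n$th elementary symmetric polynomial in the $\zeta_t$ of the frame. Expand the density of the rewards in the orthogonal basis of centered products and sum out the unobserved rewards. The choices of the CBS cancel from the likelihood ratio, leaving
$$\Lambda_h:=\frac{dP_h}{dQ}=1+\sum_{n\ge1}\kappa_{h,n}v^{-n}S_n .$$
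In particular, $|\Lambda_h-1|\le(1+25\Delta)^\tau-1\le1/2$.

Let $U$ be the number of uses of channel $M$ in the frame. Under $Q$, the polynomial $S_n(\zeta_1,\dots,\zeta_t)$ is a martingale with increments $\zeta_tS_{n-1}(\zeta_1,\dots,\zeta_{t-1})$. Hence $\mathbb E_QS_1^2=v\,\mathbb E_QU$, and induction gives
$$\mathbb E_QS_n^2\le v^n\tau^{n-1}\mathbb E_QU.$$
The triangle inequality in $L^2(Q)$ now yields
$$\|\Lambda_h-1\|_2\le\sqrt{\mathbb E_QU}\sum_{n\ge1}|\kappa_{h,n}|(5/2)^n\tau^{(n-1)/2}.$$
The terms with $n>m$ in the sum total at most $G/2$. The terms with $n\le m$ vanish for $h=0$ and total at most $10G$ for $h=1$.

Using $\mathbb E_QU\le2\mathbb E_{P_0}U$, we obtain two bounds:
$$\mathbb E_{P_0}\sum_t\zeta_t=\mathbb E_Q[(\Lambda_0-1)S_1]\le\frac G2\,\mathbb E_{P_0}U,\tag{8}$$
$$\mathrm{KL}(P_0\|P_1)\le\mathbb E_Q\frac{(\Lambda_0-\Lambda_1)^2}{\Lambda_1}\le484G^2\,\mathbb E_{P_0}U.\tag{9}$$
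The proof of (8) also applies to $P_1$ after recentering at $\mu_M-u_1$. At either depth, adaptive use of channel $M$ therefore earns at most $G/2$ per use above that channel's mean reward.

*Step 3: Exploration on every time scale.* We may assume $R^*(T)=o(T)$, since otherwise the claim is immediate. Let $U(s,s']$ count the uses of channel $M$ in slots $s+1,\dots,s'$.

Attacker $\mathsf A$ uses depth $u_0$ in every frame. Each assignment containing channel $M$ is then worse on average than the best assignment by at least $G$. By (8), for multiples $T$ of $\tau$,
$$R^*(T)\ge\frac G2\,\mathbb E_{\mathsf A}U(0,T].\tag{10}$$

Fix a multiple $s$ of $\tau$. Attacker $\mathsf B$ uses depth $u_0$ through slot $s$ and depth $u_1$ afterward. Compare the CBS with the assignment $\{1,\dots,M\}$. The first $s$ slots contribute at least $-Gs$ to the regret. Each later slot without channel $M$ costs at least $G$, and each later use of it gains at most $G/2$. Thus
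$$R^*(8s)\ge G\Big(6s-\frac32\,\mathbb E_{\mathsf B}U(s,8s]\Big).$$
It follows that $\mathbb E_{\mathsf B}U(s,8s]\ge4s-o(s)$. In contrast, (10) gives $\mathbb E_{\mathsf A}U(s,8s]=o(s)$.

Since $U(s,8s]\le7s$, the two laws of the history up to slot $8s$ have total variation distance at least $1/2$ for large $s$. Pinsker's inequality, the chain rule and (9) imply
$$\mathbb E_{\mathsf A}U(s,8s]\ge\frac1{968G^2}.$$
Sum this over $s=\tau,8\tau,8^2\tau,\dots$ and apply (10). The limit superior is at least $1/(1936\,G\log8)$, which exceeds the stated bound. ∎

## VI. Limits of Logarithmic Regret

*Theorem 5:* Let $M=1$, $\tau=2$ and $\nu_t=0$. Take independent channels with $\mu_1=1/2+\Delta$ and $\mu_2=1/2$, where $\Delta>0$ is below a sufficiently small absolute constant. For all large even $T$, the worst-case regret is $\Omega(\sqrt T)$ in each of the following cases.

- (a) $K=2$, the algorithm is arbitrary, and every slot may be attacked.
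- (b) $K=2$, the algorithm is arbitrary, and one slot per frame may be attacked, but the attacker sees the channel states of the preceding slot.
- (c) $K=3$ with $\mu_3=\mu_2$, the algorithm is arbitrary, and the attacker is a $(2,1)$-attacker.
- (d) $K=2$, only even slots may be attacked, and the CBS runs Algorithm 2 of [1] with $\eta_t=4/\sqrt t$.

In case (d), Theorem 3 gives Algorithm 1 logarithmic regret.

*Proof:* Put $\varepsilon=c/\sqrt T$ for a small absolute constant $c$. In each case we construct two environments with different best channels and KL divergence $O(T\varepsilon^2)$. Their total variation distance is then at most $1/2$. Consequently, for any fixed set of slots, in one of the environments the CBS misses the best channel in at least a quarter of those slots on average.

(a) Attack channel 1 independently with probability $p=1-(1/2\pm\varepsilon)/\mu_1$. Its rewards are then i.i.d. with mean $1/2\pm\varepsilon$, and each miss costs $\varepsilon$.

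(b) Attack channel 1 in the first slot of each frame with probability $p$. If no attack occurred, attack it in the second slot $t$ with probability
$$p\,/\Pr(\text{no attack in slot }t-1\mid r_{t-1,1}).$$
The denominator is at least $(1-p)(1-\mu_1)\ge p$. The attacker knows $r_{t-1,1}=s_1(t-1)$ in this situation. Given $r_{t-1,1}$, the second slot is therefore attacked with probability exactly $p$. The rewards have the same law as in (a).

(c) Select one slot of each frame uniformly at random. In that slot, attack channel 1 with probability $4\Delta/\mu_1$. Independently, attack a second channel with probability $2\varepsilon$. This is channel 2 in one environment and channel 3 in the other. The divergence bound holds even if the selected slots are revealed.

For small $\Delta$, one observation changes the odds on the selected slot by a factor of at most 2. Given the past, the current slot is thus selected with probability at least $1/3$. The two attacked channels have conditional means at most $1/2-\Delta/3$ and $1/2-\varepsilon/3$. Each miss of the untouched channel costs at least $\varepsilon/3$.

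(d) Attack channel 1 independently in even slots so that its mean there is $1/2-\Delta\pm\varepsilon$. Let $p_t$ be the probability of selecting it. Relative to always using channel 2, the CBS earns
$$\mathbb E\sum_{t\text{ even}}\big[\Delta(p_{t-1}-p_t)\pm\varepsilon p_t\big].$$
In one of the environments, its regret is therefore at least $\varepsilon T/8-\Delta\sum_t\mathbb E|p_{t+1}-p_t|$.

By [1, Eq. (11)], $p_t=\psi(\eta_t(\hat L_{t,2}-\hat L_{t,1}))$, where $\psi^{-1}(p)=2\big((1-p)^{-1/2}-p^{-1/2}\big)$. Differentiation gives $\psi'(u)\le\min\{1,2/|u|\}$. The loss estimates in [1] satisfy $\mathbb E|\hat l_{t,k}|\le3/2$. Hence
$$\mathbb E|p_{t+1}-p_t|\le3\eta_t+2\log(\eta_t/\eta_{t+1})\le13/\sqrt t .$$
The regret is at least $(c/8-26\Delta)\sqrt T$. ∎

## VII. Conclusion

For channels with distinct idle probabilities and fixed gaps, one unattacked slot per frame reduces the regret against an oblivious attacker from order $\sqrt T$ to order $\log T$. The attack strength plays no role in the bound. For two channels in the range of Theorem 4, one attack per frame gives a coefficient of $O(1/\Delta)$ if its position is fixed. The optimal coefficient is of order $1/(\Delta^2\sqrt\tau)$ if the attacker may move it.

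The guarantees concern expected regret, and the additive constants are large and have not been optimized. We have not determined the optimal coefficient for $1/400<\tau\Delta<6m$, or its exact dependence on $m$. Tied channels under a strictly periodic attacker, as in the simulations of [1], are covered by neither Theorem 3 nor Theorem 5(c).
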